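# On the Short-Window Limit of Saturated Intelligent Controllers Applied to Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free control often uses an ultra-local model whose order $\nu$ is below the relative degree $r$ of the plant. We study this situation when the actuator is bounded and the estimation window $\tau$ tends to zero. The intelligent controller then becomes a relay, for every estimator that averages past inputs and has a vanishing differentiation error. For minimum-phase single-input nonlinear plants with sufficient control authority, we deduce what happens to solutions that start near the ideal response. That response is always recovered if $r=\nu+1$, and always lost if $r\ge\nu+3$. If $r=\nu+2$, it is recovered when the lower mean of an explicit friction coefficient is positive, and lost when this mean is negative. In the recovered case $r=\nu+2$, for set-point regulation of input-affine plants with a fixed estimator kernel, we compute a static error of order $\tau^{2/5}$ with its exact constant. Finally, for $\nu=1$, $r=2$, a constant input gain and a kernel with a density, we find the friction threshold that separates an input that settles from one that keeps saturating.

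## I. Introduction

Model-free control [1] replaces the plant by the ultra-local model $y^{(\nu)}=F+\alpha u$, estimates $F$ over a short window of length $\tau$, and cancels the estimate. For $\nu=1$, this gives the *intelligent proportional* (iP) controller, which is meant to impose the ideal response $\dot y=-Ky$. Since the plant is unknown, so is its relative degree $r$, and $\nu=1$ is routinely used when $r>1$. Fliess and Join ask when this is legitimate [1, Sec. 4]. Their answer rests on simulations, which point to friction.

Rigorous results are mostly linear. Belhadjoudja, Maghenem and Witrant [2] proved that the iP controller with a delay-based estimator never stabilizes exponentially a linear plant with $r\ge2$. They left open the effect of approximating the derivative, and the general analysis of higher-order controllers. The sampled iP controller is a reparametrized PI controller [3], [4], and its limit as $\tau\to0$ with fixed gains was recently determined for first-order linear plants [5]. The analysis in [6] concerns an auxiliary differential equation. For linear disturbance observers, a wrong relative degree is known to cause instability easily [7].

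In this paper, we take into account that the actuator is bounded and that the estimator sees the input actually applied. This changes the answer. For $r=3$ and small $\tau$, the linear iP loop diverges at a rate of order $\tau^{-1/3}$, and yet the saturated loop can track with an error that vanishes with $\tau$. Our main theorem covers nonlinear time-varying plants, all orders $\nu<r$, and the delay-based, sampled and algebraic estimators at once.

The table summarizes the results for the iP controller near a feasible set point of a minimum-phase linear plant. Here $\alpha,K>0$ are fixed, $\tau\to0$, $b>0$ is the high-frequency gain, and $\gamma$ is the sum of the zeros minus the sum of the poles.

| $r$ | Ideal response | Input |
|---|---|---|
| $2$ | Recovered, with error $O(\tau^{1/2})$ | With the algebraic estimator, settles if $\gamma>K+\frac{2b}{5\alpha}$ and keeps saturating if $\gamma<K+\frac{2b}{5\alpha}$ |
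| $3$ | Recovered with error $O(\tau^{2/5})$ if $\gamma>K$; lost if $\gamma<K$ | Alternates between its bounds if $\gamma>K$ |
| $\ge4$ | Lost | |

The proofs connect model-free control with relay systems. The relative-degree thresholds for equilibria of linear plants under an ideal relay are due to Anosov [8]. Stability conditions for second-order sliding are in [9], [10], and the effect of fast actuators on homogeneous sliding controllers is studied in [11]. A different link between saturated integral control and sliding modes appears in [12]. What we add is the reduction of the intelligent controller to a relay with an amplitude-dependent lag, the control of this lag over infinite horizons, the $2/5$ law, and the threshold for the input.

Section II states the problem and Section III collects the tools. The results are proved in Section IV and applied to examples in Section V.

**Notation.** The function $\operatorname{sat}$ is the projection onto $[-U,U]$, and $t_+:=\max\{t,0\}$. The letters $C$ and $\lambda$ denote positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, do not depend on time, on the solution, or on the parameters $\tau,\varepsilon,\delta,\rho,N$ below.

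## II. Problem Statement

We consider plants in the normal form
$$\dot\zeta=q_0(t,\zeta,Y),\qquad y^{(r)}=f(t,\zeta,Y,u),\qquad |u|\le U,\tag{1}$$
where $Y:=(y,\dots,y^{(r-1)})$ and $q_0,f$ are continuous. The scalar $y$ is the tracking error, so references and disturbances enter through $t$.

Fix $1\le\nu<r$ and a Hurwitz polynomial $p(s)=s^\nu+K_\nu s^{\nu-1}+\dots+K_1$. Let
$$z:=p(d/dt)\,y,\qquad m:=r-\nu .$$
For the iP controller, $z=\dot y+Ky$. The aim of the controller is to obtain $z=0$.

The estimate $\hat F$ is an approximation of $y^{(\nu)}$ minus $\alpha\bar u$, where $\bar u$ is an average of recent inputs and $\alpha>0$. The saturated intelligent controller is therefore
$$u(t)=\operatorname{sat}\big(\bar u(t)-\hat z(t)/\alpha\big),\qquad t\ge t_0,\tag{2}$$
where $\hat z$ approximates $z$. The input before $t_0$ is arbitrary in $[-U,U]$.

**Assumption 1.** For all $t\ge t_0$,
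$$\inf_{[t-\tau,t]}u\le\bar u(t)\le\sup_{[t-\tau,t]}u,\qquad|\hat z(t)-z(t)|\le\delta .$$

The second inequality is needed only while the state remains in the region under study. For $\nu=1$, the assumption covers the usual estimators.

- **(E1)** The estimator of [2], with $\bar u(t)=u(t-\tau)$ and $\hat z=z$.
- **(E2)** The sampled law of [2], [5], with $\bar u(t)=u(t-\tau)$ and with $\hat z=(y_k-y_{k-1})/\tau+Ky_k$ held between samples.
- **(E3)** The algebraic estimator of [1], which averages both $u(t-\tau s)$ and $\dot y(t-\tau s)$ with the weight $6s(1-s)$ on $[0,1]$.

In (E2) and (E3), $\delta=O(\tau)$ as long as $\dot y$ and $\ddot y$ are bounded over the last two windows.

Solutions are taken to be continued as long as the state is bounded. Uniqueness is never used. Our small parameters are $\delta$ and
$$\varepsilon:=\alpha\tau .$$

Let $\eta:=(\zeta,y,\dots,y^{(\nu-1)})$, $\xi:=(z,\dots,z^{(m-1)})$ and $x:=(\eta,\xi)$. This linear change of coordinates turns (1) into
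$$\dot\eta=q(t,x),\qquad z^{(m)}=\phi(t,x,u).\tag{3}$$
An *ideal response* is a curve $x^*=(\eta^*,0)$ with $\dot\eta^*=q(t,x^*)$ for $t\ge0$. Its output satisfies $p(d/dt)y^*=0$ and need not be small initially. We write $\tilde\eta:=\eta-\eta^*$ and define the tube $\mathcal T_\rho:=\{(t,x):|x-x^*(t)|\le\rho\}$.

**Assumption 2.** There are $c,M>0$ and a tube on which the following hold.

- **(a)** $|\phi|\le M$ for $|u|\le U$, $\ \phi(\cdot,\cdot,U)\ge c$, and $\phi(\cdot,\cdot,-U)\le-c$.
- **(b)** The maps $q$ and $\phi(\cdot,\cdot,\pm U)$ are $C^2$, and are bounded together with their first two derivatives.
- **(c)** The linear system with matrix $\partial_\eta q(t,x^*(t))$ is uniformly exponentially stable.

Item (a) says that the actuator has enough authority and that $\alpha$ has the right sign. It allows dead zones. Item (c) is the minimum-phase property.

**Definition 1.** The ideal response is *recovered* if, for each $\rho>0$, every solution with $|x(t_0)-x^*(t_0)|+\varepsilon+\delta$ small enough remains in $\mathcal T_\rho$ for all $t\ge t_0$.

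It is *lost* if, for some $\rho>0$, there are initial data $(t_0,x_0)$ with $|x_0-x^*(t_0)|$ arbitrarily small from which every solution leaves $\mathcal T_\rho$, once $\varepsilon+\delta$ is small enough.

Both properties are uniform over the estimators and over the initial memory.

To define the friction, we set, for $\sigma=\pm1$,
$$A_\sigma(t,\eta):=-\sigma\phi(t,\eta,0,-\sigma U),\qquad \gamma_\sigma(t):=-\frac{\partial\phi}{\partial z^{(m-1)}}(t,x^*(t),-\sigma U).$$
With $A^*_\sigma(t):=A_\sigma(t,\eta^*(t))$, we let
$$\Pi:=\frac1{A_+^*}+\frac1{A_-^*},\qquad\Gamma:=\frac1\Pi\Big(\frac{\gamma_+}{A_+^*}+\frac{\gamma_-}{A_-^*}\Big).$$
The lower and upper means of the *friction coefficient* $\Gamma$ are
$$\underline\Gamma:=\liminf_{T\to\infty}\ \inf_{s\ge0}\frac1T\int_s^{s+T}\Gamma,\qquad\overline\Gamma:=\limsup_{T\to\infty}\ \sup_{s\ge0}\frac1T\int_s^{s+T}\Gamma .$$
They coincide when $\Gamma$ is constant or periodic.

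If $\phi=a+bu$, the ideal input is $u^*:=-a/b$, evaluated on $x^*$. In that case,
$$A^*_\pm=b(U\pm u^*),\qquad\Gamma=-\frac{\partial f}{\partial y^{(r-1)}}\Big|_{x^*,u^*}-K_\nu .\tag{4}$$

## III. Preliminaries

### A. Relay Systems

The *relay system* associated with (3) is $\dot\eta=q(t,x)$ together with
$$z^{(m)}=\phi(t,x,-U\operatorname{sign}z)\ \text{ if }z\ne0,\qquad z^{(m)}\in\phi(t,x,[-U,U])\ \text{ if }z=0 .\tag{5}$$
Its solutions are absolutely continuous and satisfy (5) almost everywhere [13]. Every property of (5) that we need is proved below.

### B. Minimum-Phase Estimates

Assumption 2(b), (c) and Gronwall's inequality give, in any small enough tube,
$$|\tilde\eta(t)|\le Ce^{-\lambda(t-t_0)}|\tilde\eta(t_0)|+C\int_{t_0}^te^{-\lambda(t-s)}|\xi(s)|\,ds.\tag{6}$$
Since $p$ is Hurwitz, we also have
$$\limsup_{t\to\infty}|y(t)|\le C\limsup_{t\to\infty}|z(t)|.\tag{7}$$

### C. Moving Averages

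For a probability measure $\mu$ on $[0,1]$, let $\mu_j$ be its $j$-th moment and let $\mu[w](t):=\int w(t-\tau s)\,\mu(ds)$. If $\mu_1>0$, let $\mu^\sharp$ be the probability measure with density $\mu((s,1])/\mu_1$. Its mean is $\mu_2/(2\mu_1)$. Fubini's theorem gives, for bounded $w$,
$$w-\mu[w]=\mu_1\tau\,\frac d{dt}\mu^\sharp[w].\tag{8}$$

**Remark 1.** If $\bar u=\mu[u]$, then (2) and (8) give $|\frac d{dt}\mu^\sharp[u]|\le|\hat z|/(\mu_1\varepsilon)$. Hence $\hat z$ can tend to zero while the averaged input moves only if $\varepsilon\to0$. This is why we study that regime.

**Lemma 1.** Suppose that $\mu$ has a density, that $w$ is bounded, and that $|w-\mu[w]|\le h$ on $[t_1,\infty)$. Then the oscillation $\operatorname{osc}(t)$ of $w$ over $[t-\tau,t]$ satisfies
$$\operatorname{osc}(t)\le Ch+Ce^{-\lambda(t-t_1)/\tau}\operatorname{osc}(t_1),\qquad t\ge t_1 .$$

*Proof.* Rescale so that $\tau=1$ and $t_1=0$. The renewal measure $\mathcal U:=\sum_{n\ge0}\mu^{*n}$ is finite on bounded sets. The key renewal theorem for spread-out distributions [14, Sec. VII.1] states that $(\mathcal U*g)(t)\to\mu_1^{-1}\int g$ as $t\to\infty$, uniformly over $|g|\le\mathbf 1_{[0,1]}$.

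Subtract a constant so that $|w|\le\operatorname{osc}(0)$ on $[-1,0]$. On $[0,\infty)$ we then have $w=\mathcal U*(g+g')$, where $|g|\le\operatorname{osc}(0)\mathbf 1_{[0,1]}$ accounts for the past and $|g'|\le h$. For some fixed $n$, it follows that $\operatorname{osc}(n)\le\frac12\operatorname{osc}(0)+Ch$, and that $\operatorname{osc}(t)\le C(\operatorname{osc}(0)+h)$ on $[0,n]$. Iterating proves the claim. ∎

## IV. Main Results

Assumption 1 is in force throughout this section. Assumption 2 is in force from Section IV-B on.

### A. The Saturated Intelligent Controller Tends to a Relay

**Lemma 2.** Let $h>0$, $T:=2U\varepsilon/h$, $t\ge t_0+T$ and $\sigma=\pm1$. If $\sigma z\ge\delta+h$ on $[t-T,t]$, then $u(t)=-\sigma U$.

*Proof.* By symmetry, take $\sigma=1$. Then $\hat z\ge h$ on $[t-T,t]$. By (2), Assumption 1 and induction on $k\ge0$,
$$u\le\max\{-U,\ U-(k+1)h/\alpha\}\quad\text{on }[t-T+k\tau,\ t].$$
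For $k=\lfloor2U\alpha/h\rfloor$, we have $k\tau\le T$ and the bound equals $-U$. ∎

The next lemma follows by the usual compactness argument for discontinuous systems [13].

**Lemma 3.** Let $x_n$ be solutions of (2)–(3) on $[t_0,t_1]$, with values in a fixed compact set and with $\varepsilon_n+\delta_n\to0$. Then a subsequence converges uniformly to a solution of the relay system.

*Proof.* The $x_n$ are uniformly Lipschitz. Along a subsequence, $x_n\to x$ uniformly and $\dot x_n\to\dot x$ weakly. The interval $\phi(t,x,[-U,U])$ depends continuously on $(t,x)$, so it contains $z^{(m)}$ almost everywhere. If $t>t_0$ and $z(t)\ne0$, Lemma 2 gives $u_n=-U\operatorname{sign}z(t)$ on a fixed neighborhood of $t$, for all large $n$. Passing to the limit gives (5). ∎

### B. Two Estimates for the Case $m=2$

When $m=2$, the relay conserves energy to leading order, and any lag injects energy. Lemma 3 is then too weak to give stability, and we need to quantify both effects.

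Let $v:=\dot z$ and $\sigma:=\operatorname{sign}z$. Define
$$E:=\tfrac12v^2+A_\sigma(t,\eta)|z|,\qquad d:=|\tilde\eta|+\sqrt E,\qquad w:=\phi(t,x,u)-\phi(t,x,-\sigma U).$$
Let $\chi$ be the indicator of $\{u\ne-\sigma U\}$. In a small tube $\mathcal T_\rho$, we have $|w|\le2M\chi$ and $d\le C\sqrt\rho$.

**Lemma 4.** On a small enough tube, there is a Lipschitz function $W=E(1+O(\sqrt E))$, with $E/2\le W\le2E$, such that along (3), almost everywhere on $\{W>0\}$,
$$\dot W=-\tfrac23\big(\Gamma+\dot\Pi/\Pi\big)W+vw+O\big((d+|w|)W\big).\tag{9}$$
In particular,
$$\tfrac d{dt}\log W=-\tfrac23\big(\Gamma+\dot\Pi/\Pi\big)+O\big(d+\chi/\sqrt W\big).\tag{10}$$
Relay solutions satisfy the same identities with $w=\chi=0$.

*Proof.* We use the classical device of averaging by correctors. Where $E>0$, the zeros of $z$ are isolated. Away from them, with $\theta_\sigma:=\dot A^*_\sigma/A^*_\sigma$, Taylor's formula gives
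$$\dot v=-\sigma A_\sigma-\gamma_\sigma v+w+O(d\sqrt E),\qquad\tfrac d{dt}A_\sigma=\theta_\sigma A_\sigma+O(d).$$
Hence, up to errors $O((d+|w|)E)$,
$$\dot E=-\gamma_\sigma v^2+\theta_\sigma A_\sigma|z|+vw,\qquad\tfrac d{dt}(zv)=v^2-A_\sigma|z|,\qquad\tfrac d{dt}(vE)=-\sigma A_\sigma^*E .$$
Set $g_\sigma:=\frac23(\theta_\sigma-\gamma_\sigma)$, $\ k:=(g_+-g_-)/(A_+^*+A_-^*)$, and
$$W:=E+\tfrac13(2\gamma_\sigma+\theta_\sigma)\,zv+k\,vE .$$
This function is continuous across $z=0$. The two added terms are $O(E^{3/2})$, and their coefficients have bounded time derivatives. Up to the same errors,
$$\dot W=(g_\sigma-\sigma kA^*_\sigma)E+vw .$$
For both values of $\sigma$, the coefficient of $E$ equals
$$\Pi^{-1}\big(g_+/A_+^*+g_-/A_-^*\big)=-\tfrac23\big(\Gamma+\dot\Pi/\Pi\big).$$
This proves (9), and (10) follows. ∎

**Lemma 5.** There is $c_0>0$ with the following property. Suppose that, on an interval $I$, a solution stays in the tube of Lemma 4 and satisfies $R/2\le\sqrt W\le2R$. Suppose also that
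$$\ell:=\delta+(1+8U)\sqrt{\varepsilon R}\le c_0R^2 .$$
Then, after an initial time of at most $C\ell/R$, we have $\chi=0$ outside the layer $|z|\le\ell$. Each passage through the layer lasts at most $C\ell/R$, and consecutive passages are at least $R/C$ apart. Consequently,
$$\int_I\chi/\sqrt W\le C\ell R^{-3}(|I|+R).\tag{11}$$

*Proof.* On $I$, we have $|v|\le4R$. Take $h=\sqrt{\varepsilon R}$ in Lemma 2, so that $T=2Uh/R$. If $[t-T,t]\subset I$ and $|z(t)|>\ell$, then $|z|\ge\ell-4RT=\delta+h$ on $[t-T,t]$. Thus $\chi(t)=0$.

Inside the layer, $v^2\ge W-C\ell\ge R^2/8$ if $c_0$ is small. This bounds the duration of a passage. Between two passages $v$ changes sign, which takes a time of at least $R/C$ because $|\dot v|\le M$. There are therefore at most $1+C|I|/R$ passages, and (11) follows. ∎

### C. Recovery and Loss of the Ideal Response

**Theorem 1.** Consider (1) in closed loop with (2), under Assumptions 1 and 2.

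- **(i)** If $r=\nu+1$, the ideal response is recovered, and $\limsup_{t\to\infty}|y|\le C(\varepsilon^{1/2}+\delta)$.
- **(ii)** If $r=\nu+2$ and $\underline\Gamma>0$, it is recovered, and $\limsup_{t\to\infty}|y|\le C(\varepsilon^{2/5}+\delta^{2/3})$.
- **(iii)** If $r=\nu+2$ and $\underline\Gamma<0$, it is lost.
- **(iv)** If $r\ge\nu+3$, it is lost.

The bounds in (i) and (ii) hold for all initial states in a fixed tube and all small enough $\varepsilon+\delta$.

*Proof.* **(i)** Take $h:=\sqrt{2UM\varepsilon}$ in Lemma 2, so that $T=h/M$. If $t\ge t_0+T$ and $|z(t)|\ge\delta+2h$, then $|z|\ge\delta+h$ on $[t-T,t]$. Hence $u(t)=-U\operatorname{sign}z(t)$ and $\frac d{dt}|z|\le-c$. On $[t_0,t_0+T]$, $|z|$ grows by at most $h$. Since $cT\le h$, we obtain
$$|z(t)|\le\max\{\delta+2h,\ |z(t_0)|+2h-c(t-t_0)\}\tag{12}$$
while the solution is in the tube. For small data, (6) and (12) prevent it from reaching the boundary. The bound on $y$ follows from (7).

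**(ii)** Let $R_0:=\varepsilon^{1/5}+\delta^{1/3}$ and let $N$ be large. Consider an interval $[s,t]$ on which the solution is in $\mathcal T_\rho$ and $\sqrt W\ge NR_0$. Cut it each time $\sqrt W$ has doubled or halved since the previous cut.

On each piece $I$, let $R$ be the initial value of $\sqrt W$. Then $\ell/R^3\le CN^{-5/2}$ and $R\le C$, so Lemma 5 applies. On a complete piece, (10) and (11) give
$$\log4\le C|I|+CN^{-5/2}(|I|+1).$$
Thus $|I|\ge1/C$ when $N$ is large. We can now sum (11) over the pieces and integrate (10). Since $\log\Pi$ is bounded,
$$\Big|\log\frac{W(t)}{W(s)}+\frac23\int_s^t\Gamma\Big|\le C+C\big(\sqrt\rho+N^{-5/2}\big)(t-s).\tag{13}$$

We have $\int_s^t\Gamma\ge\frac12\underline\Gamma(t-s)-C$. Fixing $\rho$ small and $N$ large, we get $W(t)\le Ce^{-\lambda(t-s)}W(s)$. Choose for $s$ the last time before $t$ at which $\sqrt W\le NR_0$, or $t_0$ if there is none. This yields
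$$W(t)\le C\max\{N^2R_0^2,\ e^{-\lambda(t-t_0)}W(t_0)\}\tag{14}$$
while the solution is in $\mathcal T_\rho$. Since $|\xi|\le C\sqrt W$ and $|z|\le CW$, we conclude by (6) and (7), as in (i).

**(iii)** Choose $\rho$ so that the term $O(d)$ in (10) is at most $|\underline\Gamma|/6$. Fix any small $v_0>0$. There are arbitrarily long intervals $[t_0,t_0+T]$ on which the mean of $\Gamma$ is at most $\underline\Gamma/2$.

Suppose that a relay solution starting at $(\eta^*(t_0),0,v_0)$ stays in $\mathcal T_\rho$ on such an interval. By (10), $W$ remains positive and
$$W(t_0+T)\ge C^{-1}v_0^2e^{|\underline\Gamma|T/6}.$$
For large $T$, this is impossible in the tube. Every relay solution from that point therefore leaves $\mathcal T_\rho$ by time $t_0+T$. By Lemma 3, so does every solution of (2)–(3) when $\varepsilon+\delta$ is small.

**(iv)** Consider a relay solution that stays in $\mathcal T_\rho$ and starts with $z=0$ and $\dot z,\dots,z^{(m-1)}>0$. Translate the initial time to $0$ and set $v_0:=z^{(m-1)}(0)$.

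While $z>0$, we have $z^{(m)}=-A(t)\le-c$. Since $|z^{(m-1)}|\le\rho$, the function $z$ returns to zero at a time $T\le2\rho/c$. The function $A$ is uniformly Lipschitz. For small $\rho$, its extreme values on $[0,T]$ thus satisfy $A_{\min}\ge\frac56A_{\max}$.

We first check the signs at time $T$. By downward induction on $j$, there are times $0<s_{m-1}\le\dots\le s_1\le T$ such that $z^{(j)}$ is positive on $(0,s_j)$ and negative on $(s_j,T]$. As $z(0)=z(T)$, we must have $s_1<T$. Hence $\dot z,\dots,z^{(m-1)}$ are all negative at $T$, which is the initial configuration with signs reversed.

Taylor's formula gives
$$0=z(T)\ge\frac{v_0T^{m-1}}{(m-1)!}-\frac{A_{\max}T^m}{m!},$$
so $T\ge mv_0/A_{\max}$. Since $m\ge3$,
$$|z^{(m-1)}(T)|\ge A_{\min}T-v_0\ge\big(\tfrac56m-1\big)v_0\ge\tfrac32v_0 .$$
The argument repeats at each zero of $z$. Every relay solution from the given point thus leaves $\mathcal T_\rho$ within a bounded time, however close to $x^*$ that point is. Lemma 3 completes the proof. ∎

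**Remark 2.** Loss is visible on the output. By (6), a solution that starts close to $x^*$ and leaves $\mathcal T_\rho$ has $\sup|\xi|\ge\rho/C$ before its exit. The exit time is bounded below, and $(y-y^*)^{(r)}$ is bounded. The Landau–Kolmogorov inequality then bounds $\sup|y-y^*|$ from below, independently of $\tau$.

**Remark 3.** The bound in (i) can be made semi-global. Suppose that $\phi=a+bu$, where $b\ge b_0>0$ and $a,b$ are bounded on bounded sets uniformly in $t$. Suppose also that the $\zeta$-subsystem is input-to-state stable. For a bounded set of initial states, the inequality $|z|\le|z(t_0)|+1$ confines $x$ to a bounded set that does not depend on $U$. Assumption 2(a) holds on this set when $U$ is large, and (12) uses nothing else.

**Remark 4.** Theorem 1 also applies to averages with infinite memory, such as the filters $(1+s/\omega)^{-n}$ used in disturbance observers. If the kernel has mass $\theta$ beyond $\tau$, truncating and renormalizing it amounts to adding $2\alpha U\theta$ to $\delta$.

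### D. The Exact Error for $r=\nu+2$

The exponent $2/5$ is sharp. Moreover, although the controller contains an integrator, a constant load produces a static error.

**Theorem 2.** In the setting of Theorem 1(ii), suppose that the plant is time-invariant, that $x^*$ is an equilibrium, and that $\phi=a(x)+b(x)u$. Write $b$ for $b(x^*)$. Let $\alpha$ be fixed, let $\delta=O(\tau)$, and let $\bar u=\mu[u]$ for a fixed probability measure $\mu$ on $(0,1]$. Define
$$V_*:=\left(\frac{4b^2(U^2-u^{*2})\sqrt{U\mu_1\alpha\tau}}{\Gamma}\right)^{2/5}.$$
Fix an initial state close enough to $x^*$, with $\xi\ne0$. Then, as $\tau\to0$ and for all $t$ beyond a time that depends on $\tau$, the variable $z$ oscillates and crosses zero with speed $V_*(1+o(1))$, the input alternates between $\pm U$, and
$$y(t)=-\frac{2u^*V_*^2}{3K_1b(U^2-u^{*2})}+o(\tau^{2/5}).\tag{15}$$

The estimator enters only through $\mu_1$, which equals $1$ for (E1) and (E2), and $1/2$ for (E3).

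*Proof.* Let $R:=\varepsilon^{1/5}$. Then $R_0\sim R$, and $\tau,\delta=O(R^5)$. We keep $\rho$ and $N$ as in the proof of Theorem 1(ii), and constants may now depend on them.

*Step 1: shape of the motion.* Let $t_1$ be the first time at which $\sqrt W=NR_0$. By (13), $t_1$ is finite and tends to infinity as $\tau\to0$. By (14), restarted at $t_1$, we have $W=O(R^2)$ for $t\ge t_1$. By (6) and (14), $d=o(1)$ uniformly for $t\ge t_1$.

Fix a compact interval of $(0,\infty)$ whose interior contains $N^2$ and the constant $V_*^2/(2R^2)$. All estimates below are uniform over the times $s\ge t_1$ at which $W(s)/R^2$ lies in this interval. Put $V:=\sqrt{2W(s)}$.

By (10) and Lemma 5, $W$ changes by a factor $1+o(1)$ over a time $O(R)$. During that time, $\dot v=-\sigma A^*_\sigma+o(1)$ outside a bounded number of intervals of length $O(R^2)$. So, up to $o(R^2)$, the graph of $z$ consists of parabolic arcs of durations $2V/A_\sigma^*+o(R)$. Zero is crossed with speed $V(1+o(1))$.

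*Step 2: energy gained at a crossing.* Consider an upward crossing that follows a full negative arc, and place it at time $0$. Let $L$ be a large constant. By Lemma 5, $u=U$ on $[-LR^2-\tau,-LR^2]$. There is also a number $h=o(R^2)$, with $h\ge\tau$, such that
$$V(t-h)\le\hat z(t)\le V(t+h)\qquad\text{for }|t|\le LR^2 .$$
Let $Q(t):=U-Vt_+^2/(2\mu_1\varepsilon)$ and $\pi:=\max\{Q,-U\}$. Direct calculation gives
$$\frac V\alpha(t-\tau)_+\le\mu[Q](t)-Q(t)\le\frac V\alpha t_+ .$$
Moreover, $\mu[\pi]\ge\mu[Q]$. Since $Q$ is nonincreasing, we also have $\mu[\pi]-\pi\le\mu[Q]-Q$. These inequalities show that $\pi(t+2h)$ is a subsolution of (2), and that $\pi(t-h)$ is a supersolution. For $t\le h$, the latter property holds simply because $\pi(t-h)=U$.

Equation (2) obeys a comparison principle. Indeed, choose $s_0>0$ with $\mu((0,s_0])<1$. On each successive interval of length $\tau s_0$, the supremum $D\ge0$ of the violation satisfies $D\le\mu((0,s_0])D$, so $D=0$. Therefore,
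$$\pi(t+2h)\le u(t)\le\pi(t-h)\qquad\text{for }|t|\le LR^2 .$$
The profile $\pi$ reaches $-U$ at $t_*:=2\sqrt{U\mu_1\varepsilon/V}$, and $t_*<LR^2/2$ for large $L$. Since $w=(b+o(1))(u+\sigma U)$, the crossing contributes
$$\int vw\,dt=\tfrac43bUVt_*+o(R^3)=\tfrac83bU\sqrt{U\mu_1\varepsilon V}+o(R^3).$$
The argument needs only that the crossing occur at a time of order $R$ after $s$. A downward crossing contributes the same amount.

*Step 3: energy balance.* Two consecutive positive maxima of $z$ are separated by two crossings and by a time $2V\Pi+o(R)$. By (4), $\Pi=2U/(b(U^2-u^{*2}))$. Integrating (9) over this period gives
$$\begin{aligned}\Delta W&=-\tfrac23\Gamma\Pi V^3+\tfrac{16}3bU\sqrt{U\mu_1\varepsilon V}+o(R^3)\\&=\tfrac23\Gamma\Pi\sqrt V\,\big(V_*^{5/2}-V^{5/2}\big)+o(R^3).\end{aligned}$$
Outside any fixed neighborhood of $V/V_*=1$, this increment points toward $V_*$ and is of exact order $R^3=o(W)$. Hence $V/V_*$ enters and remains in $1+o(1)$.

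*Step 4: the output.* An arc of sign $\sigma$ has integral $2\sigma V^3/(3A_\sigma^{*2})+o(R^3)$. The mean of $z$ over a period is therefore $\bar z+o(R^2)$, where
$$\bar z:=\frac{V_*^2}3\Big(\frac1{A_+^*}-\frac1{A_-^*}\Big)=-\frac{2u^*V_*^2}{3b(U^2-u^{*2})}.$$
The periods have length $O(R)$, and $z=O(R^2)$. The impulse response of $1/p$ is integrable, has bounded variation, and has integral $1/K_1$. Splitting the convolution into periods gives $y=\bar z/K_1+o(R^2)$ for large $t$, which is (15). ∎

### E. A Friction Threshold for the Input

For $r=\nu+1$, friction plays no role in the recovery of the output. We now show, for the iP controller, that it decides whether the input settles.

**Theorem 3.** Let $\nu=1$ and $r=2$. Suppose that Assumption 2 holds with $\phi=a(t,x)+bu$, where $b>0$ is constant. Let $\bar u=\mu[u]$ and $\hat z=\mu'[\dot y]+Ky$, where $\mu,\mu'$ are fixed probability measures on $[0,1]$ and $\mu$ has a density. Fix $\alpha$ and set
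$$\kappa:=\frac b\alpha\Big(\frac{\mu_2}{2\mu_1^2}-\frac{\mu_1'}{\mu_1}\Big).$$
Fix an initial state close enough to $x^*(t_0)$. The following hold for all small enough $\tau$.

- **(i)** If $\underline\Gamma+\kappa>0$, then $\limsup_{t\to\infty}|u-u^*|\le C\sqrt\tau$ and $\limsup_{t\to\infty}|y|\le C\tau$.
- **(ii)** If $\overline\Gamma+\kappa<0$ and $z(t_0)\ne0$, then $|u|=U$ at arbitrarily large times.

For the algebraic estimator (E3), $\mu_1=\mu_1'=\frac12$ and $\mu_2=\frac3{10}$, so $\kappa=-\frac{2b}{5\alpha}$.

*Proof.* By Theorem 1(i), the solution stays in a small tube $\mathcal T_\rho$, and $z=O(\sqrt\tau)$ after a finite time. Since $|u-\bar u|\le|\hat z|/\alpha$, Lemma 1 shows that the oscillation of $u$ over a window is $O(\sqrt\tau)$ from some time $t_1$ on.

In case (ii), we can take for $t_1$ the first time at which $|z|=\delta+2h$, with $h$ as in (12). Indeed, $u$ is constant and saturated on the window that ends at this time.

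*Step 1: reduction to an oscillator.* Let $u^\circ(t):=-a(t,\eta(t),0)/b$. Then $\dot u^\circ$ is bounded and Lipschitz, and
$$\dot z=b(u-u^\circ)-\Gamma z+O(\rho|z|).$$
Let $S:=\mu^\sharp[u]$, $S':=\mu^{\sharp\sharp}[u]$, $\Theta:=S-u^\circ$ and $c_1:=\mu_2/(2\mu_1)$. By (8),
$$u-\bar u=\mu_1\tau\dot S,\qquad u-S=c_1\tau\dot S' .$$
For $t\ge t_1$, the signals $u,S,S'$ agree up to $O(\sqrt\tau)$, and $\dot z=b\Theta(t)+O(\sqrt\tau)$ on the whole window. Hence
$$\hat z=\mu'[z]+\tau\psi=z-\mu_1'\tau b\Theta+\tau\psi+O(\tau^{3/2}),$$
where $\psi:=K(y-\mu'[y])/\tau$ is bounded and Lipschitz. Define
$$X:=z-bc_1\tau(S'-u^\circ)+\tau\psi+\mu_1\varepsilon\dot u^\circ,\qquad n:=\frac{u-\bar u+\hat z/\alpha}{\mu_1\tau}.$$
Then $X=z+O(\tau)$, and the preceding identities give
$$\dot X=b\Theta-\Gamma X+O(\rho|X|+\tau),\qquad\dot\Theta=-\frac X{\mu_1\varepsilon}-\kappa\Theta+n+O(\sqrt\tau).$$

*Step 2: energy.* Put $\omega:=\sqrt{b/(\mu_1\varepsilon)}$ and $P:=\omega X/b$. Both $P$ and $\Theta$ are $O(1)$. The function
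$$H:=P^2+\Theta^2-(\Gamma-\kappa)P\Theta/\omega$$
is equivalent to $P^2+\Theta^2$, and differentiation gives
$$\dot H=-(\Gamma+\kappa)H+O\big(\rho H+\sqrt{\tau H}\big)+n\big(2\Theta+O(\sqrt\tau)\big).\tag{16}$$
The term $n$ vanishes unless $|u|=U$, and it satisfies $nu\le0$. When $|u|=U$, Assumption 2(a) shows that $\Theta$ has the sign of $u$ and that $|\Theta|\ge c/(2b)$. The last term in (16) is therefore nonpositive.

*Step 3: conclusion.* In case (i), with $\rho$ small, (16) gives an exponentially stable linear differential inequality for $\sqrt H$, with forcing $O(\sqrt\tau)$. So $\limsup H=O(\tau)$. Eventually $z=O(\tau)$ and $u-u^\circ=O(\sqrt\tau)$, and the claims follow from (6) and (7).

In case (ii), suppose that the saturation times have a finite supremum $t_2\ge t_1$. By continuity of $\Theta$, we have $H(t_2)\ge1/C$. After $t_2$, we have $n=0$. For small $\rho$ and $\tau$, (16) then makes $H$ grow exponentially, which contradicts its boundedness. ∎

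## V. Examples

**Example 1 (linear plants).** Apply the iP controller to a plant with transfer function
$$G(s)=bs^{-r}\big(1-\gamma/s+O(s^{-2})\big),\qquad b>0,\quad r\ge2,$$
under a constant load that requires an input $|u^*|<U$. By (4), $\Gamma=\gamma-K$. If $G$ is minimum phase, Theorems 1–3 give the table of Section I.

If $G$ has a zero with positive real part, the ideal response is lost for every $r\ge2$. For $r\ge4$, the proof of Theorem 1(iv) did not use Assumption 2(c). For $r=2,3$, a relay solution starting with $\xi=0$ keeps $\xi=0$ in the tube, by Assumption 2(a) and by (10) respectively. It therefore follows the unstable zero dynamics, and Lemma 3 applies.

Without saturation, and with kernels $\mu,\mu'$ as in (E1) or (E3), the characteristic equation is
$$\alpha\big(1-\hat\mu(\tau s)\big)+\big(K+s\hat\mu'(\tau s)\big)G(s)=0,$$
where hats denote Laplace transforms. Substitute $s=\tau^{-1/r}s'$ and divide by $\tau^{1-1/r}$. The left-hand side converges to $\alpha\mu_1s'+b(s')^{1-r}$, locally uniformly for $s'\ne0$. By Hurwitz's theorem, there is a root of modulus of order $\tau^{-1/r}$ whose argument tends to $\pi/r$. For $r=3$, this root is unstable. The recovery in Theorem 1(ii) is thus due to the saturation.

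**Example 2 (no friction).** The plant $\ddot y=y+u$ is used in [2] to illustrate the lack of exponential stability. By Theorem 1(i), each of (E1)–(E3) regulates it locally with error $O(\sqrt\tau)$, for all $\alpha,K>0$. With (E3), $\Gamma+\kappa=-K-\frac2{5\alpha}<0$, so the input keeps saturating. If viscous friction $\gamma\dot y$ is added, the input settles as soon as $\gamma>K+\frac2{5\alpha}$.

**Example 3 (third order).** Take $G(s)=(s+1)^{-3}$, $\alpha=K=1$, $U=2$ and $u^*=1$, so that $\Gamma=2$. With (E1) or (E2), Theorem 2 gives $V_*=(72\tau)^{1/5}$ and
$$y(t)=-\tfrac29(72\tau)^{2/5}+o(\tau^{2/5})$$
for large $t$. Asymptotically, the sampling period must be divided by $32$ to divide this error by $4$.

## VI. Conclusion

With a bounded actuator and a short window, an intelligent controller behaves as a relay acting on the ideal error equation. Near the ideal response of a minimum-phase plant with enough control authority, a first-order ultra-local model suffices at relative degree two, suffices at relative degree three when the mean friction is positive, and fails beyond. Recovery of the output can come with sustained oscillations of the input, and Theorems 2 and 3 describe when this happens.

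Three questions remain open. The cases of equality in the friction conditions are not decided. The result for $r=\nu+2$ is local around the ideal response. Finally, Theorem 3 does not cover the pure delay (E1), for which Lemma 1 fails, or the sampled law (E2).
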